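\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\db}{\bar\partial}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Null Controllability of Planar Degenerate Parabolic Equations with $A_2$ Weights under a Scale-Invariant Gradient Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t\varphi-\Div(A\nabla\varphi)=\chi_Ef$ in a bounded Lipschitz domain $\Omega\subset\R^N$. The symmetric matrix $A\in C^1(\Omega)$ is comparable to a Muckenhoupt weight $w$ and satisfies $|\nabla A|\le Mw/\dist(\cdot,\partial\Omega)$. No formula for $w$ and no structure of its zero set on $\partial\Omega$ are assumed. For $N=2$ and $w\in A_2$, we prove null controllability in every time from every set of positive measure. If $w^{-1}\in L^q(\Omega)$ with $1<q\le2$, the underlying spectral inequality holds with every exponent above $q/(2q-1)$, and this threshold is optimal. The control cost is uniform along uniformly bi-Lipschitz shape design approximations. Counterexamples show that, for $N\ge2$ and $p>1$, the class $A_p$ guarantees null controllability in this setting exactly when $N=2$ and $p\le2$. The main tool is a Carleman estimate in the maximum norm, in which a Liouville theorem replaces integration by parts at the degenerate boundary.
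\end{abstract}

\section{Introduction}

Null controllability of parabolic equations whose diffusion vanishes on the boundary is well understood for power-like coefficients in one space dimension \cite{ACF,CMV1}. In higher dimensions, solutions can be constructed for general Muckenhoupt weights \cite{FKS,HKM}, while control theory has concentrated on explicit weights. Recall that $w\ge0$ is an $A_p$ weight on $\R^N$, $1<p<\infty$, if
\[
\sup_B\Big(\frac1{|B|}\int_Bw\Big)\Big(\frac1{|B|}\int_Bw^{-\frac1{p-1}}\Big)^{p-1}<\infty,
\]
where $B$ runs over all balls. Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and put $d(x)=\dist(x,\partial\Omega)$. Let $A\in C^1(\Omega)$ be a real symmetric matrix such that, almost everywhere in $\Omega$,
\begin{gather}
\Lambda w|\xi|^2\le A\xi\cdot\xi\le\Lambda^{-1}w|\xi|^2\quad\text{for all }\xi\in\R^N,\label{ell}\\
|\nabla A|\le Mw/d,\label{grad}
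\end{gather}
with constants $\Lambda,M>0$. Given a measurable set $E\subset\Omega$, we consider
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(A\nabla\varphi)=\chi_Ef&\text{in }\Omega\times(0,T),\\
\varphi=0&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0&\text{in }\Omega.
\end{cases}
\end{equation}
The boundary condition means that the generator is $-\cA$, where $\cA$ is the Friedrichs extension in $L^2(\Omega)$ of $-\Div(A\nabla\cdot)$ on $C_0^\infty(\Omega)$. The system is null controllable in time $T$ if every $\varphi_0\in L^2(\Omega)$ admits $f\in L^2(E\times(0,T))$ with $\varphi(T)=0$.

Guo, Yang and Zhong \cite{GYZ} considered \eqref{eq} under \eqref{ell} for an arbitrary weight $w\in A_{1+2/N}$ that is positive inside $\Omega$. They approximated it by uniformly parabolic problems on smaller domains, which they called the shape design approximation. They obtained a Carleman estimate for $N=1$ and $w=x^\alpha$, $0<\alpha<1$, and proposed observability in higher dimensions as the next goal.

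Several explicit degeneracies have been treated in higher dimensions. The memoir \cite{CMV2} covers planar equations that degenerate in the normal direction only, and \cite{YZ,YG} use shape design to obtain boundary observability for particular models. For $A=x_2^\alpha I$ on a square, null controllability holds if $\alpha<1$ \cite{YGuZ}. It fails for controls away from the degenerate side if $1<\alpha<2$ \cite{YGSZ}. The closest result is that of Liu and Wu \cite{LW}. For $A=d^\alpha A_0$ on a $C^2$ domain, with $A_0$ positive definite and Lipschitz up to the boundary, they prove a spectral inequality with the sharp exponent $1/(2-\alpha)$. They deduce null controllability from measurable sets for $\alpha<1$.

We ask whether the Muckenhoupt condition itself is enough. Under \eqref{ell} and \eqref{grad} we answer this in every dimension $N\ge2$.
\begin{itemize}
\item If $N=2$ and $w\in A_2$, then \eqref{eq} is null controllable in every time from every set of positive measure (Theorem \ref{main}). If $w^{-1}\in L^q(\Omega)$ with $1<q\le2$, the cost is at most $C\exp(CT^{-r})$ for every $r>q/(q-1)$. No $r<q/(q-1)$ works for all such weights.
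\item In the same setting, the cost is uniform for shape design approximations on uniformly bi-Lipschitz subdomains (Corollary \ref{shape}).
\item If $N=2$ and $p>2$, or if $N\ge3$ and $p>1$, there are examples with $w\in A_p$ that are not null controllable in any time from any $E\Subset\Omega$ (Theorems \ref{scalar} and \ref{matrix}).
\end{itemize}
Thus the class $A_{1+2/N}$ of \cite{GYZ} is exactly the right one in the plane, and no $A_p$ class with $p>1$ suffices in higher dimensions.

Condition \eqref{grad} is not assumed in \cite{GYZ}. It says that $A$ varies on the scale of the distance to the boundary, and $M$ need not be small. It holds for $A=wI$ when $w$ is obtained by smoothly averaging an arbitrary $A_2$ weight at that scale. The order of vanishing may therefore change from point to point and from scale to scale, and it may exceed $1$ on fractal subsets of $\partial\Omega$. The matrix $A/w$ need not have boundary values.

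This irregularity is the main difficulty. The Carleman weight must be steep near every place where $w$ is small. The weight we construct is not constant on $\partial\Omega$, and its tangential derivative may be much larger than its normal derivative. The drift $\nabla\log w$, of size $M/d$, has no sign. We avoid boundary integrals by rescaling at a point where the weighted solution is largest. In the interior, the limit is excluded by the similarity principle of Bers and Vekua. At the boundary, it is excluded by a Liouville theorem (Theorem \ref{liou}), which we prove by counting nodal domains. The fact that solutions grow fast in thin nodal domains goes back to Carleman and Landis; see \cite{NPS,LMNN} for related uses of planar nodal geometry.

Section \ref{S2} describes the solution spaces and reduces the operator to scalar form. Section \ref{S3} treats the two limit problems, and Section \ref{S4} proves the Carleman estimate. Section \ref{S5} applies it to null controllability. Section \ref{S6} contains the counterexamples, and Section \ref{S7} some concluding remarks.

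\section{Solution spaces}\label{S2}

In Sections \ref{S2}--\ref{S5} we assume $N=2$, $w\in A_2$, \eqref{ell} and \eqref{grad}. Solutions are real valued. We write $a\approx b$ if $a/b$ is bounded above and below by positive constants.

\subsection{The degenerate elliptic operator}

Since $w^{-1}\in A_2$, this weight is doubling, and for some $q_0>1$ it satisfies the reverse H\"older inequality
\begin{equation}\label{RH}
|B|^{1-1/q_0}\|w^{-1}\|_{L^{q_0}(B)}\le C\int_Bw^{-1}
\end{equation}
on all discs \cite[Chapter 15]{HKM}. In particular, we may fix $q\in(1,2]$ with $w^{-1}\in L^q(\Omega)$.

For a bounded open set $U$, let $H_0^1(U;w)$ be the completion of $C_0^\infty(U)$ for the norm $(\int w|\nabla u|^2)^{1/2}$. By H\"older's inequality it embeds in $W_0^{1,2q_0/(q_0+1)}(U)$. Sobolev's inequality then gives
\begin{equation}\label{sob}
\|u\|_{L^{2q_0}(U)}^2\le C\|w^{-1}\|_{L^{q_0}(U)}\int_Uw|\nabla u|^2 .
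\end{equation}
The form domain of $\cA$ is $H^1_0(\Omega;w)$, and $\cA$ has compact resolvent by Rellich's theorem. Let $\mathcal E_\mu$ be the span of the eigenfunctions with eigenvalues at most $\mu$. Inequality \eqref{sob} implies $\|e^{-t\cA}\|_{L^2\to L^\infty}\le Ct^{-q_0/(2q_0-2)}$ \cite[Theorem 2.4.2]{Dav}. Hence
\begin{equation}\label{ultra}
\|u\|_{L^\infty(\Omega)}\le C\mu^C\|u\|_{L^2(\Omega)}\qquad(u\in\mathcal E_\mu,\ \mu\ge1).
\end{equation}
Put $\mathcal D=\{u\in D(\cA):u,\cA u\in L^\infty(\Omega)\}$. Then $\mathcal E_\mu\subset\mathcal D$, and $\mathcal D\subset C^1(\Omega)$ by interior regularity. We extend elements of $\mathcal D$ by zero. The next lemma is the boundary H\"older estimate of \cite{FKS}, localized to one component of a level set.

\begin{lemma}\label{bdry}
Every $u\in\mathcal D$ is continuous on $\R^2$. There are $C>0$ and $\gamma\in(0,1)$ with the following property. Let $\xi\in\partial\Omega$, $B=B(\xi,r)$ with $r\le1$, and $t>0$. If $U$ is a component of $\{|u|>t\}\cap B$, then
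\[
|u(x)|-t\le C\Big(\frac{|x-\xi|}r\Big)^\gamma\sup_U|u|+C\sup_{B\cap\Omega}|\cA u|\int_Bw^{-1}\qquad(x\in U).
\]
\end{lemma}

\begin{proof}
Extend $A$ by $wI$ outside $\Omega$ and put $F_0=\sup_{B\cap\Omega}|\cA u|$. Let $\psi\ge0$ be bounded, vanish on $B\setminus\Omega$, and satisfy $-\Div(A\nabla\psi)\le F_0$ in $B$. Let $\psi_2\in H_0^1(B;w)$ solve $-\Div(A\nabla\psi_2)=F_0$. Stampacchia's truncation argument, with \eqref{sob} and \eqref{RH}, gives $0\le\psi_2\le CF_0\int_Bw^{-1}$.

The function $\psi_1=(\psi-\psi_2)^+$ is a subsolution of the homogeneous equation. It vanishes on a fixed proportion of the $w$-measure of each disc $B(\xi,\varrho)\subset B$, because $\Omega$ is Lipschitz. Put $S(\varrho)=\sup_{B(\xi,\varrho)}\psi_1$. The weak Harnack inequality \cite[Chapter 3]{HKM}, applied to $S(\varrho)-\psi_1$, gives $S(\varrho/4)\le(1-c)S(\varrho)$. Therefore
\[
\psi(x)\le C(|x-\xi|/r)^\gamma\sup_B\psi+CF_0\int_Bw^{-1}.
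\]
We first take $\psi=|u|$, which proves continuity, and then $\psi=(|u|-t)\chi_U$. Both satisfy the required differential inequality. To see this, test the equation with $\eta\min\{\psi/\epsilon,1\}\operatorname{sign}u$, where $0\le\eta\in C_0^\infty(B)$, and let $\epsilon\to0$.
\end{proof}

\subsection{Isothermal coordinates}

We identify $\R^2$ with $\C$. A \emph{circle domain} is a domain bounded by finitely many disjoint circles. The matrix $G=A/\sqrt{\det A}$ is uniformly elliptic, and $|\nabla G|+|\nabla\log\det A|\le C/d$. By the measurable Riemann mapping theorem and Koebe's theorem, there are a circle domain $D$ and a quasiconformal map $X:D\to\Omega$ such that
\begin{equation}\label{iso}
DX\,DX^{\top}=J_X\,G\circ X,\qquad J_X=\det DX.
\end{equation}
Both domains are bounded by disjoint quasicircles, so $X$ extends to a quasiconformal map of the sphere \cite[Section II.8]{LV}. After composing with a M\"obius map, we may assume that $X$ fixes $0,1,\infty$. Then $D$ is bounded, and $X$ is quasisymmetric \cite[Chapter 3]{AIM}: for some $\beta_0\in(0,1]$,
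\begin{equation}\label{qs}
\frac{|X(z')-X(z)|}{|X(z'')-X(z)|}\le C\max\{t^{\beta_0},t^{1/\beta_0}\},\qquad t=\frac{|z'-z|}{|z''-z|}.
\end{equation}
On $D$ we define
\[
\delta=\dist(\cdot,\partial D),\qquad\sigma=\sqrt{\det A}\circ X,\qquad h=(d\circ X)^2/\sigma .
\]
Thus $h(z)$ is the time that the diffusion needs to cover the distance $d(X(z))$ near $X(z)$. By the Vitali lemma, choose points $a_j\in D$ such that, with $\delta_j=\delta(a_j)$, the discs $B(a_j,\delta_j/2)$ cover $D$ and the discs $B(a_j,\delta_j/10)$ are disjoint. Put $h_j=h(a_j)$.

\begin{lemma}\label{coord}
There are $M_1>0$ and $\beta,\gamma\in(0,1)$ such that the following hold. Here $u\in\mathcal D$, $v=u\circ X$ and $g=(\cA u)\circ X$.

{\rm(i)} We have $|\nabla\log\sigma|+|\nabla\log h|\le M_1/\delta$ and
\begin{equation}\label{veq}
|\Delta v+\nabla\log\sigma\cdot\nabla v|\le Ch\delta^{-2}|g|\quad\text{in }D.
\end{equation}

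{\rm(ii)} We have $h\le C\delta^\beta$, and $\sum_jh_j^s<\infty$ for every $s\in(\frac q{2q-1},1)$.

{\rm(iii)} Let $\zeta\in\partial D$, let $r$ be small, and let $z_r$ lie on the inner normal at $\zeta$, at distance $r$ from $\zeta$. If $t>0$ and $U$ is a component of $\{|v|>t\}\cap B(\zeta,r)$, then
\[
|v(z)|-t\le C\Big(\frac{|z-\zeta|}r\Big)^\gamma\sup_U|v|+Ch(z_r)\sup_{D\cap B(\zeta,r)}|g|\qquad(z\in U).
\]
\end{lemma}

\begin{proof}
(i) Equation \eqref{iso} has the form $\db X=\nu(X)\overline{\partial X}$, with $\sup|\nu|<1$ and $|\nabla\nu|\le C/d$. By \eqref{qs}, for small $c$ the map $X$ sends $B(z,c\delta(z))$ into $B(X(z),d(X(z))/2)$. Rescale both discs to unit size. Then $\nu\circ X$ is uniformly H\"older continuous, and the Schauder estimate for Beltrami equations \cite[Chapter 15]{AIM} gives $X\in C^1(D)$ with
\[
|DX|\le C\,(d\circ X)/\delta.
\]
The bounds for $\sigma$ and $h$ follow by the chain rule. Changing variables in the weak formulation gives $-\Div(\sigma\nabla v)=J_Xg$, and hence \eqref{veq}.

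(ii) On $B(x,d(x)/2)$ we have $w\approx\sqrt{\det A(x)}$. Thus, for $x=X(z)$,
\[
h(z)\approx\int_{B(x,d(x)/2)}w^{-1}\le Cd(x)^{2-2/q}\le C\delta(z)^\beta .
\]
The sets $X(B(a_j,\delta_j/10))$ are disjoint, and by \eqref{qs} they have area at least $c\,d(X(a_j))^2$. Therefore
\[
\sum_jh_j^s\le C\int_\Omega d^{2s-2}w^{-s}\le C\|w^{-1}\|^s_{L^q(\Omega)}\Big(\int_\Omega d^{-\frac{(2-2s)q}{q-s}}\Big)^{1-s/q}.
\]
The last integral is finite when $(2-2s)q<q-s$, that is, when $s>q/(2q-1)$.

(iii) Let $B=B(X(\zeta),r_*)$ be the largest disc centered at $X(\zeta)$ inside $X(B(\zeta,r))$. By \eqref{qs},
\[
\frac{|X(z)-X(\zeta)|}{r_*}\le C\Big(\frac{|z-\zeta|}r\Big)^{\beta_0},\qquad r_*\approx|X(z_r)-X(\zeta)|\approx d(X(z_r)).
\]
Since $w^{-1}$ is doubling, $\int_Bw^{-1}\le Ch(z_r)$. If $X(z)\in B$, apply Lemma \ref{bdry}. Otherwise $|z-\zeta|\ge cr$, and the assertion is trivial.
\end{proof}

\section{Limit problems}\label{S3}

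In this section $z=x+iy$ and $B_r=B(0,r)$. We use the similarity principle in the following form. If $F$ is continuous on a disc of radius $r$ and $|\db F|\le L|F|$ there, then $F=e^\Phi H$, where $H$ is holomorphic and $|\Phi|\le CLr$. Here $\Phi$ is the Cauchy transform of $\db F/F$, this quotient being set to zero where $F=0$.

\subsection{Interior case}

\begin{lemma}\label{inter}
For every $M_1$ there is $R_0$ with the following property. Let $\chi_n\in C^2(B_2)$ satisfy
\[
\chi_n(0)=0,\qquad t_n:=|\nabla\chi_n(0)|\to\infty,\qquad\sup_n\|\nabla^2\chi_n\|_\infty<\infty,\qquad\Delta\chi_n\ge R_0 .
\]
Let $v_n\in C^1(B_2)\cap H^2_{\rm loc}(B_2)$ be real functions with
\[
|v_n|\le2e^{-\chi_n},\qquad|\Delta v_n|\le M_1|\nabla v_n|+o(t_n)e^{-\chi_n}.
\]
Then $\limsup_n|v_n(0)|\le1/2$.
\end{lemma}

\begin{proof}
We may pass to a subsequence along which $|v_n(0)|$ tends to its upper limit. After a rotation, $\chi_n=t_nx+Q_n$, with $Q_n$ bounded in $C^2$. Interior estimates on discs of radius $1/t_n$ give $|\nabla v_n|\le C_0t_ne^{-\chi_n}$ on $B_{3/2}$ for large $n$, where $C_0$ is an absolute constant. The functions $F_n=t_n^{-1}e^{t_nz}\partial v_n$ therefore satisfy
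\[
|F_n|\le C_0e^{-Q_n},\qquad|\db F_n|\le M_1|F_n|+o(1).
\]
Along a subsequence, $F_n\to F$ and $Q_n\to Q$ locally uniformly in $B_{3/2}$, and $|\db F|\le M_1|F|$. Since $Q(0)=0$ and $\Delta Q\ge R_0$, the mean of $Q$ on $\partial B_1$ is at least $R_0/4$. Writing $F=e^\Phi H$ and using that $\log|H|$ is subharmonic, we obtain
\[
|F(0)|\le C_0e^{CM_1-R_0/4}\le1/4
\]
for a suitable $R_0$. Finally, for every $L>0$,
\[
|v_n(0)|\le|v_n(L/t_n)|+2\int_0^{L/t_n}t_ne^{-t_nx}|F_n(x)|\,dx\le2e^{-L}+2|F(0)|+o(1).
\]
Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Boundary case}

Let $\HH=\{y>0\}$. It is essential below that neither $M_1$ nor $|a|/b$ is assumed small.

\begin{theorem}\label{liou}
Let $\sigma>0$ be locally Lipschitz in $\HH$, with $|\nabla\log\sigma|\le M_1/y$. Let $v\in C(\overline\HH)$ be a real weak solution of $\Div(\sigma\nabla v)=0$ in $\HH$ that vanishes on $\R$. Assume that, for some $a\in\R$, $b>0$, $\gamma\in(0,1)$ and $C>0$,

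{\rm(a)} $|v(z)|\le Ce^{ax-by}$ in $\HH$;

{\rm(b)} if $0<y<1$ and $v(z)\ne0$, then $|v(z)|\le Cy^\gamma\sup_U|v|$, where $U$ is the component of $\{v\ne0\}\cap B(x,1)$ containing $z$.

\noindent Then $v\equiv0$.
\end{theorem}

\begin{proof}
Suppose that $v\not\equiv0$. We shall find long, flat rectangles along whose upper side $v$ oscillates regularly. These rectangles contain many nodal domains, and the thinnest of them grows too fast for (a).

{\it Step 1: Factorization.} On $\{y\ge1\}$, interior estimates give $|\nabla v|\le Ce^{ax-by}$. We also have $\sigma^{\pm1}\le C|z|^C$ there, since $\log\sigma$ is Lipschitz for the hyperbolic metric. The stream function $\tilde v$, defined by $\tilde v_y=\sigma v_x$ and $\tilde v_x=-\sigma v_y$, can thus be normalized to vanish as $y\to\infty$. Put $F=\sigma^{1/2}v+i\sigma^{-1/2}\tilde v$. Then
\[
\db F=\tfrac12(\db\log\sigma)\overline F\quad\text{in }\HH,\qquad|F|\le C|z|^Ce^{ax-by}\quad\text{for }y\ge1 .
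\]
By the similarity principle, the zeros of $F$ are isolated. For $y>1$ set
\[
\Phi(z)=\frac1\pi\int_{\im\xi>1}\frac{\db F}F(\xi)\Big(\frac1{z-\xi}+\frac1\xi\Big)\,d^2\xi .
\]
In this integral $|\db F/F|\le M_1/\im\xi\le M_1(\im\xi)^{-3/4}$. It follows that
\begin{equation}\label{Phi}
|\Phi(z)|\le C|z|^{1/4},\qquad|\Phi(z')-\Phi(z)|\le Cy^{-3/4}\quad\text{if }|z'-z|\le2,\ y\ge10 .
\end{equation}
The first bound follows by scaling. In the second, the disc $B(z,y/2)$ contributes $O(y^{-1}\log y)$ and its complement contributes $O(y^{-3/4})$.

Since $\re\sqrt{-iz}\ge\sqrt{|z|/2}$, the function $F\exp(-\Phi-(a+ib)z-\sqrt{-iz})$ is holomorphic and bounded in $\{y>1\}$. Its canonical factorization \cite[Chapter II]{Gar} gives
\begin{equation}\label{fact}
F=H\exp\big(\zeta z+\Phi+\sqrt{-iz}\big),\qquad\zeta=a+ib',\quad b'\ge b,
\end{equation}
where $H$ is holomorphic and
\[
\log|H(z)|=\mathrm{const}-\frac1\pi\int_\R\frac{(y-1)\,d\nu(t)}{|z-i-t|^2}-\frac12\sum_j\log\Big(1+\frac{4(y-1)(y_j-1)}{|z-z_j|^2}\Big).
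\]
Here $z_j=x_j+iy_j$ are the zeros of $H$, $\nu$ is a nonnegative measure, and
\begin{equation}\label{bla}
\int_\R\frac{d\nu(t)}{1+t^2}+\sum_j\frac{y_j-1}{|z_j|^2}<\infty .
\end{equation}
If $z_j^*$ denotes the reflection of $z_j$ in the line $y=1$, then
\begin{equation}\label{logder}
\Big|\frac{H'}H(z)\Big|\le\frac1\pi\int_\R\frac{d\nu(t)}{|z-i-t|^2}+\sum_j\frac{2(y_j-1)}{|z-z_j||z-z_j^*|}.
\end{equation}

{\it Step 2: Choice of a segment.} Fix a small $\eta>0$. Below, the constants $C,C_1,c_1$ do not depend on $\eta$. For $L=2^n$, let $Z_L$ be the set of indices $j$ with $|x_j|\le3L$ and $\eta L/2\le y_j\le3\eta L$. By \eqref{bla}, $\sum_n\#Z_L/L<\infty$. Hence $\#Z_L\log L=o(L)$ along a subsequence, to which we restrict $L$. Averaging over $[\eta L,2\eta L]$, we find $Y=Y_L$ in this interval such that
\[
\sum_{j\in Z_L}\frac1{1+|Y-y_j|}\le\frac{C\,\#Z_L\log L}{\eta L}\to0 .
\]
In particular, $\min_{j\in Z_L}|Y-y_j|\to\infty$.

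Let $|x|\le2L$ and $|y-Y|\le2$. The terms of \eqref{logder} with $j\in Z_L$ are at most $2/|z-z_j|$, so their sum tends to zero. For $j\notin Z_L$ we have $|z-z_j^*|\ge|z-z_j|\ge c_\eta(L+|z_j|)$. Likewise $|z-i-t|\ge c_\eta(L+|t|)$. By \eqref{bla} and dominated convergence, $H'/H\to0$ uniformly for such $z$. The same estimates give $\log|H|=o(L)$, since each $j\in Z_L$ contributes $O(\log L)$.

Let $\Sigma=[-L,L]+iY$. On $\Sigma$ write $\sigma^{-1/2}F=\mathfrak a\,e^{i\vartheta}$, with $\mathfrak a>0$ and $\vartheta$ continuous. By \eqref{Phi} and \eqref{fact}, $F(z_0+z)/F(z_0)\to e^{\zeta z}$ uniformly for $z_0\in\Sigma$ and $|z|\le2$. Also $\sigma(z_0+z)/\sigma(z_0)\to1$. Since $v=\sigma^{-1/2}\re F$, interior estimates yield
\begin{equation}\label{model}
\sup_{z_0\in\Sigma}\Big\|\frac{v(z_0+z)}{\mathfrak a(z_0)}-\re e^{i\vartheta(z_0)+\zeta z}\Big\|_{C^1(B_1)}\to0 .
\end{equation}
Moreover $\mathfrak a\ge e^{-C_1L}$ on $\Sigma$ for large $L$, where $C_1=|a|+b'+1$. For large $L$ we obtain three properties.
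\begin{enumerate}
\item[(P1)] The part $|x|\le L/2$ of $\Sigma$ contains at least $b'L/4$ points $p_1,p_2,\dots$, ordered from left to right, at which $v$ has alternating signs and $|v|\ge e^{-C_1L}$. Indeed, $\vartheta$ increases by $b'+o(1)$ over each unit length.
\item[(P2)] At every point of $\Sigma$ where $v_x=0$, we have $vv_y<0$. Indeed, for $v_0=\re e^{i\vartheta+\zeta z}$, the condition $\partial_xv_0(0)=0$ implies $v_0(0)\partial_yv_0(0)=-b'$.
\item[(P3)] If $|x|\le L-1$, $Y-\frac12\le y\le Y$ and $v(z)\neq0$, then the component of $\{v\ne0\}\cap B(z,1)\cap\{\im\xi\le Y\}$ containing $z$ has area at least $c_1>0$.
\end{enumerate}
To check (P3), note that $|v_0|+|\partial_xv_0|$ is bounded below on $B_1$, uniformly in $\vartheta$. By \eqref{model}, a short horizontal move from $z$ that does not decrease $|v|$ reaches a point where $|v|\ge c\,\mathfrak a(x+iY)$. The sign of $v$ is constant on a half-disc of fixed radius below that point.

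{\it Step 3: A thin nodal domain.} Let $R=[-L,L]\times(0,Y]$. Label each $p_i$ by the component of $\{v\ne0\}\cap R$ that contains it. Consecutive labels differ. By the Jordan curve theorem, no two labels $U\ne U'$ occur in the order $U,U',U,U'$. A word with these two properties that uses $l$ letters has length at most $2l-1$, by induction on $l$. Thus at least $b'L/8$ labels occur. Since $|R|\le4\eta L^2$, some component $U$ containing a point $p_i$ satisfies
\[
|U|\le C\eta L .
\]

{\it Step 4: Growth.} For integers $t\in[L/2,L]$, put $S(t)=\sup\{|v(z)|:z\in U,\ |x|\le t\}$. The supremum is attained at a point $z_t\in U$, because $v$ vanishes on $\R$ and on the boundary of $U$ relative to $R$. By (P2) and the strong maximum principle, we may take $|\re z_t|=t$.

Put $\alpha_t=|U\cap\{t-1<|x|<t+1\}|$. Since $\sum_t\alpha_t\le2|U|$, there are at least $L/4$ integers $t\in[L/2,L-1]$ with $\alpha_t\le C\eta$. Consider such a $t$. If $\eta$ is small, (P3) gives $\im z_t<Y-\frac12$.

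If $\im z_t\le\eta^{1/4}$, then (b) gives $S(t)\le C\eta^{\gamma/4}S(t+1)$. Otherwise the disc $B(z_t,\eta^{1/4}/2)$ lies in $R$. On this disc $\sigma$ is comparable to a constant and $|v|\chi_U$ is a subsolution. The local maximum principle gives
\[
S(t)\le C(\eta^{-1/2}\alpha_t)^{1/2}S(t+1)\le C\eta^{1/4}S(t+1).
\]
Since $S$ is nondecreasing, (P1) and (a) now imply
\[
e^{-C_1L}\le S(L/2)\le(C\eta^{\gamma/4})^{L/4}S(L)\le C(C\eta^{\gamma/4})^{L/4}e^{|a|L}.
\]
For $\eta$ small enough, this fails as $L\to\infty$.
\end{proof}

\section{Carleman estimate}\label{S4}

\subsection{The weight function}

Fix a disc $B_0$ whose concentric double satisfies $2B_0\Subset D$. There is a smooth function $\psi_0>0$ on $\overline D$ such that $\nabla\psi_0\ne0$ and $\Delta\psi_0>0$ on $\overline D\setminus B_0$, and such that $\mathbf e=\nabla\psi_0/|\nabla\psi_0|$ is the inner unit normal on $\partial D$. One takes the exponential of a large multiple of the function of Fursikov and Imanuvilov \cite[Lemma 1.1]{FI}.

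For each boundary circle, fix a M\"obius map sending the side that contains $D$ onto the unit disc. Fix a small $\delta_0>0$. If $\delta_j\le\delta_0$, let $\mathcal T$ be the map belonging to the circle nearest to $a_j$, and put
\[
P_j(z)=1-\overline{\mathcal T(a_j)}\,\mathcal T(z),\qquad r_j(z)=\delta_j+|z-a_j|.
\]
On $\overline D$ we have $\re P_j>0$, $|P_j|\approx r_j\ge\delta$ and $|P_j'|\approx1$. For $\e\in(0,1)$ define
\[
\psi_j=\re P_j^\e+\tfrac12\sin(\pi\e/2)\,|P_j|^\e .
\]
The first term increases in the inward direction near $a_j$, and the second is strictly subharmonic. More precisely, with constants depending on $\e$ but not on $j$, we have $0\le\psi_j\le C$ on $\overline D$, and on $\overline D\setminus B_0$
\begin{equation}\label{block}
|\nabla\psi_j|\le Cr_j^{\e-1},\qquad\mathbf e\cdot\nabla\psi_j\ge cr_j^{\e-1}-C,\qquad|\nabla^2\psi_j|\approx\Delta\psi_j\approx r_j^{\e-2}.
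\end{equation}
The first and third bounds follow by differentiation, using $\Delta|P_j|^\e=\e^2|P_j|^{\e-2}|P_j'|^2$. For the second, let $a_j^*\in\partial D$ satisfy $\mathcal T(a_j^*)=\mathcal T(a_j)/|\mathcal T(a_j)|$. At $a_j^*$, the derivative $\mathbf e\cdot\nabla P_j$ equals the positive number $c_j=|P_j'(a_j^*)|$. Hence $\mathbf e\cdot\nabla P_j=c_j+O(r_j)$ on $\overline D\setminus B_0$. It remains to use $\re P_j^{\e-1}\ge\sin(\pi\e/2)|P_j|^{\e-1}$, which holds because $\re P_j>0$.

Now fix $\frac q{2q-1}<s<\theta<1$. Since $q\le2$, we have $s>2/3$. For a large parameter $\lambda$, set
\[
\tau=\lambda^\theta,\qquad K=\lambda^{(\theta-s)/4},\qquad\e=\beta(\theta-s)/8,
\]
\[
\mathcal J=\{j:\delta_j\le\delta_0,\ K\lambda h_j\ge1\},\qquad n_j=K(K\lambda h_j)^s,\qquad m_j=n_j\delta_j^{-\e}.
\]
For $j\in\mathcal J$, Lemma \ref{coord}(ii) gives $\delta_j^{-\beta}\le C\lambda^2$. Thus $\mathcal J$ is finite and $\delta_j^{-\e}\le CK$. By the same lemma,
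\begin{equation}\label{mass}
\sum_{j\in\mathcal J}m_j\le CK^3\lambda^s=C\tau/K .
\end{equation}
Define
\[
\phi=\tau\psi_0+\sum_{j\in\mathcal J}m_j\psi_j,\qquad k=\tau+\sum_{j\in\mathcal J}m_jr_j^{\e-1},\qquad\kappa=\tau+\sum_{j\in\mathcal J}m_jr_j^{\e-2}.
\]

\begin{lemma}\label{weight}
For large $\lambda$, with constants independent of $\lambda$, we have $0\le\phi\le C\tau$ in $D$ and
\begin{gather}
\mathbf e\cdot\nabla\phi\approx|\nabla\phi|\approx k,\qquad\Delta\phi\approx|\nabla^2\phi|\approx\kappa\qquad\text{on }\overline D\setminus B_0,\label{w1}\\
|\nabla k|\le\kappa\le2k^2/K,\qquad|\nabla\log k|+|\nabla\log\kappa|\le3/\delta\qquad\text{in }D,\label{w2}\\
\lambda h\le CK^{-1}\big(1+\delta^2k\sqrt\kappa\big)\qquad\text{in }D.\label{w3}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $\phi$ and \eqref{w1} follow from \eqref{block} and \eqref{mass}. For $j\in\mathcal J$ we have $kr_j\ge m_jr_j^\e\ge n_j\ge K$. Hence $\kappa\le\tau+k^2/K\le2k^2/K$. The rest of \eqref{w2} follows from $|\nabla r_j|\le1$ and $r_j\ge\delta$.

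To prove \eqref{w3}, we work in a disc $B(a_j,\delta_j/2)$, where $h\approx h_j$ and $r_j\approx\delta\approx\delta_j$. If $j\in\mathcal J$, then $\delta^2k\sqrt\kappa\ge cn_j^{3/2}\ge cK\lambda h_j$, because $3s/2>1$. If $\delta_j>\delta_0$, then $h\le C$ and $\delta^2k\sqrt\kappa\ge c\tau^{3/2}\ge cK\lambda$. In the remaining case, $\lambda h_j<1/K$.
\end{proof}

Let $R_0$ be given by Lemma \ref{inter} for the constant $M_1$ of Lemma \ref{coord}. Our Carleman weight is
\[
\cW=e^\phi(1+k\delta)^{-72R_0}.
\]
The second factor supplies the convexity needed to absorb the drift $\nabla\log\sigma$. Since $k\le\lambda^C$,
\begin{equation}\label{Wb}
\lambda^{-C}\le\cW\le e^{C\tau}\quad\text{on }\overline D.
\end{equation}

\subsection{Estimation}

\begin{theorem}\label{carl}
There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and $u\in\mathcal D$, the functions $v=u\circ X$ and $g=(\cA u)\circ X$ satisfy
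\begin{equation}\label{CE}
\sup_D\cW|v|\le\max\Big\{\frac1\lambda\sup_D\cW|g|,\ \sup_{2B_0}\cW|v|\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{CE} fails along a sequence $\lambda=\lambda_n\to\infty$. We omit the index $n$ where possible. Since $v$ is continuous and vanishes on $\partial D$, we can normalize it so that
\[
\cW|v|\le1,\qquad\cW|g|\le\lambda,\qquad\cW(z_n)|v(z_n)|=1
\]
for some $z_n\in D\setminus2B_0$. By \eqref{veq} and \eqref{w3},
\begin{equation}\label{src}
|\Delta v+\nabla\log\sigma\cdot\nabla v|\le CK^{-1}\big(\delta^{-2}+k\sqrt\kappa\big)\cW^{-1}.
\end{equation}
Let $\delta_*,k_*,\kappa_*$ be the values of $\delta,k,\kappa$ at $z_n$. After passing to a subsequence, we are in one of the following three cases.

{\it Case 1: $\kappa_*\delta_*^2\to\infty$.} Put $\ell=R\kappa_*^{-1/2}$, with a large fixed $R$. Then $\ell/\delta_*\to0$. By \eqref{w2}, the functions $\delta,k,\kappa$ are constant on $B(z_n,2\ell)$ up to factors $1+o(1)$. This disc avoids $B_0$. Set
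\[
v_n(z)=\cW(z_n)v(z_n+\ell z),\qquad\chi_n(z)=\phi(z_n+\ell z)-\phi(z_n).
\]
Then $|v_n|\le2e^{-\chi_n}$ on $B_2$. By \eqref{w1}, the Hessians $\nabla^2\chi_n$ are bounded and $\Delta\chi_n\ge cR^2\ge R_0$. By \eqref{w2}, $t_n=|\nabla\chi_n(0)|\approx\ell k_*\ge c\sqrt K$, so $t_n\to\infty$. Finally, \eqref{src} gives
\begin{equation}\label{resc}
|\Delta v_n|\le M_1|\nabla v_n|+CK^{-1}(1+\ell k_*)e^{-\chi_n}.
\end{equation}
Since $|v_n(0)|=1$, this contradicts Lemma \ref{inter}.

{\it Case 2: $\kappa_*\delta_*^2$ is bounded and $k_*\delta_*\to\infty$.} Since $\kappa\ge\tau$, we have $\delta_*\to0$. Put $\ell=\delta_*/4$. On $B(z_n,2\ell)$, \eqref{w2} gives $\kappa\le C\kappa_*$ and $|k-k_*|\le C/\delta_*=o(k_*)$. Hence $1+k\delta=(1+o(1))k_*\delta$ there.

Define $v_n$ and $\chi_n$ as in Case 1, with $\phi$ replaced by $\phi-72R_0\log\delta$. Again $|v_n|\le2e^{-\chi_n}$, the Hessians $\nabla^2\chi_n$ are bounded, $t_n\approx\ell k_*\to\infty$, and \eqref{resc} holds. Near $\partial D$ we have $-\Delta\log\delta\ge1/(2\delta^2)$, and on our disc $\delta\le6\ell$. Therefore $\Delta\chi_n\ge R_0$, and Lemma \ref{inter} again gives a contradiction.

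{\it Case 3: $k_*\delta_*$ is bounded.} Let $\zeta_n\in\partial D$ be the point nearest to $z_n$. Translate $\zeta_n$ to the origin, rotate the inner normal to $i$, and dilate by $k_*$. The rescaled domains $D_n$ converge to $\HH$. Let $v_n$ be the rescaling of $\cW(\zeta_n)v$, extended by zero.

By \eqref{w2}, $|\nabla(1/k)|\le2/K$. So $k/k_*\to1$ on bounded sets of the new variable, and the rescaled Hessian of $\phi$ is $O(1/K)$ there. By \eqref{w1}, along a subsequence,
\[
\cW/\cW(\zeta_n)\to e^{-ax+by}(1+y)^{-72R_0}
\]
uniformly on bounded sets, for some $a\in\R$ and $b>0$.

Normalize the rescaled $\sigma$ to equal $1$ at $i$. Along a subsequence it converges locally uniformly in $\HH$ to a function $\sigma_\infty$ with $|\nabla\log\sigma_\infty|\le M_1/y$. The rescaled right-hand side of \eqref{src} tends to zero locally uniformly in $\HH$. Hence, along a further subsequence, $v_n\to v_\infty$ in $C^1_{\rm loc}(\HH)$, where
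\[
\Div(\sigma_\infty\nabla v_\infty)=0,\qquad|v_\infty|\le Ce^{ax-by/2}.
\]

Now apply Lemma \ref{coord}(iii) with $r=1/(2k_*)$, at boundary points that stay bounded in the new variable. By \eqref{w2} and \eqref{w3}, $\lambda h(z_r)\le C/K$. So the last term in that lemma tends to zero after rescaling. Letting $t\to0$, we obtain $|v_n|\le C\dist(\cdot,\partial D_n)^\gamma+o(1)$ on each bounded set. Thus $v_\infty$, extended by zero, is continuous, and $v_n\to v_\infty$ locally uniformly in $\C$. The points $ik_*\delta_*$ are bounded and $|v_n(ik_*\delta_*)|\ge c$. Therefore $v_\infty\not\equiv0$.

It remains to check hypothesis (b) of Theorem \ref{liou}. Let $z$ and $U$ be as there. We may assume $y<1/4$. Let $0<t<|v_\infty(z)|$, and let $\xi_n\in\partial D_n$ be nearest to $z$, so that $\xi_n\to x$. By uniform convergence, for large $n$ the component of $\{|v_n|>t\}\cap B(\xi_n,1/2)$ containing $z$ lies in $U$. Passing to the limit in Lemma \ref{coord}(iii) gives $|v_\infty(z)|-t\le Cy^\gamma\sup_U|v_\infty|$. Letting $t\to0$ proves (b). Theorem \ref{liou} now gives $v_\infty\equiv0$, a contradiction.
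\end{proof}

\section{Application to null controllability}\label{S5}

\subsection{The degenerate equation}

We use the following case of \cite[Theorem 5.1]{LM}. Let $O\subset\R^3$ be a bounded domain, let $O'\Subset O$, and let $V$ solve a uniformly elliptic equation in divergence form with Lipschitz coefficients in $O$. If $S\subset O'$ lies in a plane and has area at least $c>0$, then
\begin{equation}\label{LM}
\sup_{O'}|\nabla V|\le C\big(\sup_S|\nabla V|\big)^\alpha\big(\sup_O|\nabla V|\big)^{1-\alpha},
\end{equation}
where $C$ and $\alpha\in(0,1)$ depend only on $O,O',c$ and the bounds for the coefficients. The use of \eqref{LM} for spectral inequalities is due to Burq and Moyano \cite{BM}.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, let $w\in A_2$, and let the symmetric matrix $A\in C^1(\Omega)$ satisfy \eqref{ell} and \eqref{grad}. Let $q\in(1,2]$ be such that $w^{-1}\in L^q(\Omega)$; such a $q$ always exists. Let $E\subset\Omega$ have positive measure, and let $\frac q{2q-1}<\theta<1$. Then there is $C>0$ such that
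\begin{equation}\label{spec}
\|u\|_{L^2(\Omega)}\le Ce^{C\mu^\theta}\|u\|_{L^2(E)}\qquad\text{for all }\mu>0,\ u\in\mathcal E_\mu .
\end{equation}
Moreover, for all $T>0$ and $\varphi_0\in L^2(\Omega)$, there is a control $f$ such that the solution of \eqref{eq} satisfies $\varphi(T)=0$ and
\begin{equation}\label{cost}
\|f\|_{L^2(E\times(0,T))}\le C\exp\big(CT^{-\frac\theta{1-\theta}}\big)\|\varphi_0\|_{L^2(\Omega)}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $E\Subset\Omega$, that $\mu$ is large, and that $\|u\|_{L^2(\Omega)}=1$. Put $\omega=X(2B_0)\Subset\Omega$ and $\lambda=e\mu$.

{\it Step 1.} Apply \eqref{CE} successively to $u,\cA u,\dots,\cA^{J-1}u$. By \eqref{ultra}, $\lambda^{-J}\|\cA^Ju\|_\infty\le C\mu^Ce^{-J}$. Together with \eqref{Wb}, this gives
\[
1\le e^{C_2\tau}\Big(e^{-J}+\max_{j<J}\sup_\omega|\cA^ju|\Big),
\]
with $C_2$ independent of $J$. For $J=\lceil C_2\tau\rceil+1$ the first term is absorbed, and
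\begin{equation}\label{step1}
1\le2e^{C_2\tau}\max_{j<J}\sup_\omega|\cA^ju| .
\end{equation}

{\it Step 2.} Choose a domain $\Omega'\Subset\Omega$ containing $\overline E\cup\overline\omega$. The function $V(\cdot,t)=\cA^{-1/2}\sinh(t\cA^{1/2})u$ solves $V_{tt}+\Div(A\nabla V)=0$. Interior estimates give $|\nabla V|\le e^{C\sqrt\mu}$ on $\Omega'\times(-2,2)$.

We have $|\nabla V(x,0)|=|u(x)|$. By Chebyshev's inequality, this is at most $(2/|E|)^{1/2}\|u\|_{L^2(E)}$ on a subset of $E$ of measure at least $|E|/2$. Hence \eqref{LM} gives
\[
|V_t|\le e^{C\sqrt\mu}\|u\|_{L^2(E)}^\alpha\quad\text{on }\omega\times[-1,1].
\]
For fixed $x\in\omega$, the function $V_t(x,t)=\sum_jt^{2j}\cA^ju(x)/(2j)!$ is entire in $t$. By \eqref{ultra} it is bounded by $e^{C\sqrt\mu}$ for $|t|\le2$. The two-constants theorem and Cauchy's inequalities give, for some fixed $\alpha'>0$,
\[
\sup_\omega|\cA^ju|\le(2j)!\,e^{C\sqrt\mu}\|u\|_{L^2(E)}^{\alpha'}.
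\]
With \eqref{step1}, we obtain $1\le e^{C\mu^\theta\log\mu}\|u\|_{L^2(E)}$. Since $\theta$ ranges over an open interval, this proves \eqref{spec}.

{\it Step 3.} For any nonnegative self-adjoint operator, \eqref{spec} with $\theta<1$ implies
\begin{equation}\label{obs}
\|e^{-T\cA}u\|_{L^2(\Omega)}\le C_T\|e^{-t\cA}u\|_{L^2(E\times(0,T))}\qquad(u\in L^2(\Omega))
\end{equation}
with $C_T=C\exp(CT^{-\theta/(1-\theta)})$, where $C$ depends only on $\theta$ and on the constant in \eqref{spec}. This is the Lebeau--Robbiano method \cite{LR} in the form of \cite{Mil,NTTV}. By duality, \eqref{obs} is equivalent to null controllability with cost $C_T$.
\end{proof}

Since the control can be supported in a compact subset of $\Omega$, it also belongs to the space $L^2(\Omega\times(0,T);w^{-1})$ used in \cite{GYZ}.

\subsection{Approximation}

Let $\Omega_l=\Psi_l(\Omega)\subset\Omega$, where the $\Psi_l$ are bi-Lipschitz maps of $\R^2$ with uniformly bounded constants. Assume that every compact subset of $\Omega$ lies in $\Omega_l$ for large $l$. If $\Omega$ is of class $C^2$, the domains $\{d>1/l\}$ with $l$ large are an example.

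\begin{corollary}\label{shape}
Assume the hypotheses of Theorem \ref{main}, and let $E\Subset\Omega_l$ for all $l$. Then \eqref{spec} and \eqref{cost} hold on $\Omega_l$ with a constant independent of $l$. If $f_l$ are the resulting null controls for the data $\varphi_0|_{\Omega_l}$, then every weak limit point of $(f_l)$ is a null control for \eqref{eq}.
\end{corollary}

\begin{proof}
Conditions \eqref{ell} and \eqref{grad} hold on $\Omega_l$ with the same constants, and Lemma \ref{bdry} is uniform in $l$. Let $X_l:D_l\to\Omega_l$ be the isothermal maps. The maps $X_l^{-1}\circ\Psi_l\circ X:D\to D_l$ are uniformly quasiconformal maps between circle domains. By repeated reflection in the boundary circles, they extend to the sphere with the same constants; see \cite{HK}. Hence the normalized extensions $X_l$ can be chosen uniformly quasiconformal.

It suffices to show that every subsequence has a further subsequence with uniform constants. By compactness we may thus assume that $X_l$ and $\Psi_l$ converge locally uniformly to homeomorphisms. The boundary circles of $D_l$ then converge to disjoint nondegenerate circles. For large $l$ we can use one disc $B_0$ and choose $\psi_0$ and the M\"obius maps with uniform bounds. Lemmas \ref{coord} and \ref{weight} are then uniform in $l$.

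The proof of Theorem \ref{carl} is unchanged if $l$ varies with $n$, so $\lambda_0$ is uniform too. The sets $X_l(2B_0)$ stay in a fixed compact subset of $\Omega$, so the proof of Theorem \ref{main} gives a uniform constant.

Finally, the controlled solutions, extended by zero, are bounded in $L^2(0,T;H_0^1(\Omega;w))$. As in \cite[Theorem 3.2]{GYZ}, we pass to the limit in the weak formulation, with test functions compactly supported in $\Omega\times[0,T]$. No term appears at $t=T$, so the limit solves \eqref{eq} and vanishes at time $T$.
\end{proof}

\section{Counterexamples}\label{S6}

In the examples below, $\Omega$ is smooth. The weight $w$ is smooth and positive in $\Omega$, continuous on $\overline\Omega$, and zero on $\partial\Omega$. Conditions \eqref{ell} and \eqref{grad} hold.

\subsection{Scalar case}

The obstruction here is the concentration of eigenfunctions with high tangential frequency. It is known from Grushin operators \cite{BCG} and, for power weights, from \cite{YGSZ,LW}. We place the degeneracy along a circle in order to treat all dimensions at once.

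\begin{theorem}\label{scalar}
Let $\Omega$ be the unit ball of $\R^N$, $N\ge2$, and let $A=wI$.

{\rm(i)} For every $p>N/(N-1)$ there is $w\in A_p$ such that \eqref{grad} holds and \eqref{eq} is not null controllable for any $T>0$ and any $E\Subset\Omega$.

{\rm(ii)} Let $N=2$, $1<q\le2$ and $0<\theta<q/(2q-1)$. There is $w\in A_2$ with $w^{-1}\in L^q(\Omega)$ such that \eqref{grad} holds, while \eqref{spec} and \eqref{cost} fail for every $E\Subset\Omega$.
\end{theorem}

\begin{proof}
Write $x=(x',x'')\in\R^2\times\R^{N-2}$ and $r=((1-|x'|^2)^2+|x''|^2)^{1/2}$. For $|x|<2$, this function is comparable to the distance to the circle $\{|x'|=1,\ x''=0\}$. For $0<\epsilon<\alpha<2$, set
\[
w=r^{\alpha-\epsilon}\,\big|1-|x|^2\big|^\epsilon\quad(|x|<2),\qquad w=1\quad(|x|\ge2).
\]
Then \eqref{grad} holds. A nonnegative power of the distance to a compact submanifold of codimension $m$ is in $A_p$ if the power is less than $m(p-1)$. Weighted geometric means of $A_p$ weights are in $A_p$. Hence $w\in A_p$ if $\alpha<(N-1)(p-1)$ and $\epsilon$ is small. Since $w\ge cd^\alpha$ in $\Omega$ and $\alpha<2$, the operator $\cA$ has compact resolvent \cite{OK}.

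The operator commutes with rotations of $x'$. Let $u_n$ be a normalized eigenfunction with the lowest eigenvalue $\lambda_n$ among functions of the form $e^{in\arg x'}U(|x'|,x'')$. Take as a test function a bump $U$ of width $1/(4n)$ centered at $(1-1/n,0)$. This gives $\lambda_n\le Cn^{2-\alpha}$.

Suppose $E\subset\{d>2\varrho\}$ and put $\chi=\frac n2(d-\varrho)^+$. We have
\[
\int_\Omega w|\nabla(e^\chi u_n)|^2=\int_\Omega(\lambda_n+w|\nabla\chi|^2)e^{2\chi}|u_n|^2,\qquad|\nabla(e^\chi u_n)|\ge n|e^\chi u_n| .
\]
Thus $\int_\Omega(\frac34n^2w-\lambda_n)e^{2\chi}|u_n|^2\le0$. For large $n$ the bracket is at least $1$ on $\{d>\varrho\}$, while $\chi=0$ elsewhere. It follows that $\|u_n\|_{L^2(E)}\le e^{-cn}$.

For (i), choose $1<\alpha<\min\{2,(N-1)(p-1)\}$. Then $\lambda_n=o(n)$, so \eqref{obs} fails for every $T$ and every constant $C_T$. For (ii), choose $\alpha<1/q$ with $\theta(2-\alpha)<1$. Then the $u_n$ violate \eqref{spec}. Taking $T=c'n^{\alpha-1}$ in \eqref{obs}, with $c'$ small, gives $\log C_T\ge cn/2$. This contradicts \eqref{cost}, because $(1-\alpha)\theta/(1-\theta)<1$.
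\end{proof}

For $N\ge3$ we have $N/(N-1)<1+2/N$, so part (i) already gives scalar counterexamples in the class $A_{1+2/N}$.

\subsection{Matrix case}

For $N\ge3$ the boundary has two tangential directions, and a solution can be handed from one to the other. This device is due to Pli\'s and K.~Miller \cite{Pl,KM}; see also \cite{Man}. We carry it out at the scale allowed by \eqref{grad}.

\begin{theorem}\label{matrix}
Let $N\ge3$ and $p>1$. There are a smooth bounded domain $\Omega\subset\R^N$, a weight $w\in A_p$, and a symmetric $A\in C^\infty(\Omega)$ satisfying \eqref{ell} and \eqref{grad}, such that \eqref{eq} is not null controllable for any $T>0$ and any $E\Subset\Omega$.
\end{theorem}

\begin{proof}
Let $\partial\Omega$ be an embedded torus $(\R/2\pi\mathbb Z)^{N-1}$. Fix $0<\alpha<\min\{1,p-1\}$ and take $w\approx\min\{d,1\}^\alpha$, so that $w\in A_p$. Integrating the Jacobian of normal coordinates along the normals, we obtain collar coordinates $(x,y)$ in which $y\approx d$ and Lebesgue measure is $dx\,dy$. In these coordinates we take
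\[
A=y^\alpha\operatorname{diag}(B,I_{N-2}),
\]
where the $2\times2$ block $B$ acts on $(x_1,x_2)$. We extend $A$ smoothly to the rest of $\Omega$. Conditions \eqref{ell} and \eqref{grad} hold if $B$ is bounded, uniformly positive definite, and $|\nabla B|\le C/y$.

For large $J=2^n$, put $y_J=e^{-4J}$ and $t=\log(y/y_J)$. The layers $|t|\le J+1$ are disjoint, and we set $B=I$ outside them. In each layer we construct an approximate eigenfunction.

{\it Step 1: Separate modes.} Put
\[
\Gamma=3^{11},\qquad k_0=\lceil e^{5J}\rceil,\qquad k_j=k_0\Gamma^{|j|}\ \ (|j|\le J),\qquad\lambda=k_0^2y_J^\alpha\le Ce^{10J}.
\]
For $|t-j|\le1$ we have $k_jy\ge ce^{J+10|j|}$. Choose smooth nondecreasing functions $\beta$ and $\beta_0$ that are constant on $t\le-\frac18$ and on $t\ge\frac18$. We require that $\beta$ goes from $1/(2\Gamma)$ to $1$, and that $\beta_0$ is odd and goes from $-1$ to $1$. For $j\ge1$ put $\beta_j(t)=\beta(t-j)$ and $\beta_{-j}(t)=-\beta(-t-j)$.

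Let a prime denote $\partial_y$. On $|t-j|\le\frac34$ define $f_j>0$ by $f_j'=-k_j\beta_jf_j$. Normalize these functions by $f_0=1$ at $t=0$ and $f_j=f_{j+1}$ at $t=j+\frac12$. The function
\[
b_j=\frac{(y^\alpha f_j')'+\lambda f_j}{k_j^2y^\alpha f_j}=\beta_j^2+\Gamma^{-2|j|}e^{-\alpha t}+O\Big(\frac1{k_jy}\Big)
\]
satisfies $b_j\approx1$ and $|b_j'|\le C/y$.

Let $[j]=1$ for odd $j$ and $[j]=2$ for even $j$. The intervals $|t-j|\le\frac34$ of a given parity are separated by gaps of length $\frac12$. So there is a smooth diagonal matrix $B^0(y)$, with entries comparable to $1$ and $|(B^0)'|\le C/y$, whose entry number $[j]$ equals $b_j$ on $|t-j|\le\frac34$. We take $B^0=I$ near $|t|=J+1$. With $B=B^0$, each function $f_j\cos(k_jx_{[j]})$ solves $\Div(A\nabla u)+\lambda u=0$ on its interval.

{\it Step 2: Gluing.} Let $\chi\in C_0^\infty(-\frac34,\frac34)$ equal $1$ on $[-\frac23,\frac23]$, and put
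\[
u=\sum_{|j|\le J}\chi(t-j)f_j(y)\cos(k_jx_{[j]})\in C_0^\infty(\Omega).
\]
The cutoffs produce errors in the disjoint zones $\frac23\le\pm(t-j)\le\frac34$. Where two modes overlap, $(\log(f_{j+1}/f_j))'=\frac12\min\{k_j,k_{j+1}\}$. Hence, in every zone except the two outermost ones, the mode being cut off is exponentially smaller than its neighbor.

In such a zone, after exchanging $x_1$ and $x_2$ if necessary,
\[
u=f\cos kx_1+g\cos lx_2,\qquad y^{-\alpha}\big(\Div(A\nabla u)+\lambda u\big)=\rho(y)\cos lx_2 ,
\]
where $k\approx l$, $|f'|\le kf$, and
\[
|g|+k^{-1}|g'|+k^{-2}|\rho|+k^{-3}|\rho'|\le Ce^{-cky}f.
\]
Add to $B^0$ the symmetric matrix $B^1$ with entries
\[
B^1_{11}=\frac\rho{k^2f}\Big(\cos kx_1\cos lx_2-\frac{2g}f\sin^2lx_2\Big),\quad B^1_{12}=\frac{2\rho}{klf}\sin kx_1\sin lx_2,\quad B^1_{22}=0 .
\]
Then
\[
B^1\nabla_{x_1,x_2}u=-\rho\Big(\frac1k\sin kx_1\cos kx_1\cos lx_2,\ \frac2l\sin^2kx_1\sin lx_2\Big).
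\]
The divergence of this field is $-\rho\cos lx_2$, which cancels the error. The matrix $B^1$ is smooth and supported in the zone. It satisfies $|B^1|\le Ce^{-cky}$ and $|\nabla B^1|\le Cke^{-cky}\le C/y$. So $B=B^0+B^1$ is admissible for large $J$.

{\it Step 3: Failure of observability.} Only the errors in the two outermost zones remain. There $f_{\pm J}\le\exp(-ce^{11J})$, while $\|u\|_{L^2}\ge e^{-CJ}$. Consequently
\[
\|(\cA-\lambda)u\|_{L^2}\le\exp(-ce^{11J})\|u\|_{L^2},\qquad\lambda\le Ce^{10J}.
\]
For large $J$, $u$ vanishes on $E$. Duhamel's formula gives $\|e^{-s\cA}u-e^{-s\lambda}u\|_{L^2}\le s\|(\cA-\lambda)u\|_{L^2}$. Thus \eqref{obs} would imply $\exp(-CTe^{10J})\le C_T'\exp(-ce^{11J})$ for all large $J=2^n$, which is false.
\end{proof}

Since $A_p\subset A_2$ for $p\le2$, Theorems \ref{main}, \ref{scalar} and \ref{matrix} give the following classification.

\begin{corollary}
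Let $N\ge2$ and $p>1$. The following are equivalent.

{\rm(i)} For every bounded Lipschitz domain $\Omega\subset\R^N$, every $w\in A_p$, and every symmetric $A\in C^1(\Omega)$ satisfying \eqref{ell} and \eqref{grad}, system \eqref{eq} is null controllable in every time from every nonempty open set.

{\rm(ii)} $N=2$ and $p\le2$.
\end{corollary}

\section{Concluding remarks}\label{S7}

Under the gradient bound \eqref{grad}, the $A_2$ condition gives null controllability in the plane without any further information on how the diffusion degenerates. Beyond the solution theory, this condition enters in two ways. The higher integrability of $w^{-1}$ bounds the size of the Carleman weight, and boundary H\"older continuity forces growth in nodal domains that run close to the boundary. No boundary trace of a derivative is used.

Some questions are not settled here. We do not prove the planar theorem without \eqref{grad}, or for coefficients that depend on time. We also do not reach the endpoint $\theta=q/(2q-1)$, and for $q>2$ our argument gives only $\theta>2/3$. For the particular coefficients $d^\alpha A_0$ of \cite{LW}, the exponent obtained there is sharper than ours.

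\end{document}
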